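\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Set}[2]{\left\{#1 \mid #2\right\}}
\newcommand{\vgt}{\vartriangleright}
\newcommand{\vgeq}{\trianglerighteq}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Time--Precision Trade-off for the\\ Termination of Real Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Tembo have shown that universal termination of linear loops with real coefficients can be decided on all instances whose answer is stable under small perturbations.
We study how much precision a fast algorithm needs for this.
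If a normalised loop in $n$ variables has distance $\rho$ from the decision boundary, then about $\ell = \log(2n/\rho)$ bits of each coefficient determine the answer.
We show that a polynomial-time algorithm can manage with $O(n)\cdot\ell$ bits, but not with $O(n^{1-\zeta})\cdot\ell$ bits for any $\zeta > 0$ unless $\mathrm{P} = \mathrm{NP}$, and not with $o(n)\cdot\ell$ bits unless the Exponential Time Hypothesis (ETH) fails.
For algorithms that only have to recognise robustly terminating loops, linear or affine, we determine the whole trade-off:
for $1 \leq k \leq n$, one can manage with $O(n/k)\cdot\ell$ bits and a running time that is a polynomial of degree $O(k)$, and under ETH the degree must grow linearly in $k$.
\end{abstract}

\section{Introduction}

A linear loop applies a matrix to its state for as long as the state satisfies a system of linear inequalities.
For rational coefficients, termination from all real initial states is decidable by a theorem of Tiwari \cite{Tiw04}.
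Neumann and Tembo \cite{NT26} consider coefficients that are available only through approximations.
They give a sound algorithm that halts whenever some approximation determines the answer, and they point to validated numerics as a potentially efficient alternative to exact algebraic computation.

The halting set of their algorithm cannot be enlarged.
What remains to be improved is its use of two resources: time, and the accuracy to which the coefficients have to be supplied.
Ideally, an algorithm would run in polynomial time and ask for little more accuracy than is needed to determine the answer.
We show that, under standard complexity assumptions, these two goals are incompatible, and we determine by how much.

Let us fix the terminology, which follows \cite{NT26}.
An \emph{instance} of the Linear Universal Escape Problem is a pair $(A,B) \in \R^{n\times n} \times \R^{m \times n}$.
We write $\vgt$ and $\vgeq$ for strict and non-strict entrywise inequality, $B_j$ for the $j^{\text{th}}$ row of $B$, and $P(B) = \Set{x \in \R^n}{Bx \vgt 0}$.
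The instance is \emph{trapped} if $P(B)$ contains an entire orbit $x, Ax, A^2x, \dots$, and \emph{escaping} otherwise.
It is \emph{robust} if all nearby instances have the same answer.
A \emph{maximal partial algorithm} \cite{Neu21} never gives a wrong answer and halts on every robust instance.
A \emph{termination prover} has only half of this task: it halts on every robust escaping instance and on no trapped instance.

Let $\norm{\cdot}$ denote the maximum norm on vectors and the induced norm on matrices, \textit{i.e.}, the largest absolute row sum.
The distance between $(A,B)$ and $(A',B')$ is $\max\{\norm{A - A'}, \norm{B - B'}\}$.
The \emph{radius} $\rho$ of an instance is its distance from the set of instances with the opposite answer.
Multiplying $A$ or $B$ by a positive number does not affect the answer, so we assume that the inputs to our algorithms are \emph{normalised}: $\norm{A}, \norm{B} \leq 1$.
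Then $\rho \leq 1$, since $(0,0)$ is not robust.
For a robust instance we put
\[
    \ell = \log(2n/\rho),
\]
with logarithms to base two.
Up to an additive constant, $\ell$ bits of each coefficient determine the answer.

An algorithm has \emph{overhead} $c$ if, on every instance where it is required to halt, it only asks for approximations with error bounds $2^{-p}$ where $p \leq c\ell$.
It runs in \emph{polynomial time} if on these instances it halts within $(n + m + \ell)^{O(1)}$ steps.
If time is of no concern, then constant overhead is possible:
the robust instances of either kind are first-order definable by \cite[Theorem 2]{NT26}, so quantifier elimination tells us whether a given ball consists of them.
For polynomial time, our first result is as follows:

\begin{theorem}\label{Theorem: polynomial time}\hfill
    \begin{enumerate}
        \item The Linear Universal Escape Problem has a polynomial-time maximal partial algorithm with overhead $O(n)$.
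        \item Consider any polynomial-time maximal partial algorithm or termination prover for this problem.
        If $\mathrm{P} \neq \mathrm{NP}$, then it does not have overhead $O(n^{1-\zeta})$ for any $\zeta > 0$.
        If ETH holds, then it does not have overhead $o(n)$.
    \end{enumerate}
\end{theorem}

Here ETH is the Exponential Time Hypothesis \cite{IP01}: for some $\gamma_0 > 0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{\gamma_0 N})$.

For termination provers we can describe the full range between constant and linear overhead.
Roughly speaking, the best possible product of the overhead and the degree of the running time is proportional to the dimension.

\begin{theorem}\label{Theorem: trade-off}\hfill
    \begin{enumerate}
        \item For every integer $k \geq 1$ there is a termination prover with overhead $O(1 + n/k)$ and running time $(n + m + \ell)^{O(k)}$. The implied constants are absolute.
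        \item If ETH holds, then there is a constant $\alpha > 0$ such that the following is true for all positive integers $n$ and $c$ and all $a \geq 0$.
        If a termination prover for the instances of dimension $n$ has overhead $c$ and running time $O((m + \ell)^a)$, then
        \[
            a \geq \alpha \cdot \frac{n}{c} - 1.
        \]
    \end{enumerate}
\end{theorem}

Behind the lower bounds lies the fact that the radius is very hard to estimate, even when the answer to the instance is known:

\begin{theorem}\label{Theorem: radius}
    Let $0 < \zeta < 1$.
    Given a normalised robust escaping instance with rational entries and a rational $\delta \in (0,1)$, it is NP-hard to distinguish between
    \[
        \rho \leq \delta^{\,n^{1-\zeta}}
        \qquad\text{and}\qquad
        \rho \geq \delta.
    \]
    This remains true if $A$ is required to have only one eigenvalue.
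\end{theorem}

The number $1/\rho$ is the condition number of the instance, in the sense of the inverse distance to ill-posedness (cf.~\cite{Cuc15}).
Thus, the problem can be solved in time polynomial in the size of the matrices and the logarithm of the condition number, while that logarithm is NP-hard to approximate within a factor $n^{1-\zeta}$.
The radii in Theorem \ref{Theorem: radius} are exponentially small in a power of the input length.
Polynomially small radii would not do: by Lemma \ref{Lemma: residual} below, the radius of an escaping instance can be estimated to within $\delta$ by solving $O(n/\delta)$ linear programs.

Neumann and Tembo also study the Affine Universal Escape Problem.
An instance $(A,B,b,\eta)$ describes the update $x \mapsto Ax + b$ and the guard $Bx \vgt \eta$.
We measure distances using the matrices $(A \mid b)$ and $(B \mid -\eta)$.
Rescaling $A$ may now change the answer, and we call an affine instance normalised if both matrices have norm at most $3$.

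\begin{theorem}\label{Theorem: affine}
    Theorem \ref{Theorem: polynomial time}(2), Theorem \ref{Theorem: trade-off}, and Theorem \ref{Theorem: radius} also hold for the Affine Universal Escape Problem.
\end{theorem}

All our hard instances are escaping.
We leave open whether overhead $O(n)$ can be improved on trapped linear instances, and we prove no upper bound for trapped affine instances.\footnote{The characterisation in \cite[Theorem 4(2)]{NT26}, which we do not use, misses some of these. The loop with update $x \mapsto x + 1$ and guard $x > 0$ violates it, although the point $x = 1$ is trapped under all small perturbations.}

To our knowledge, these are the first lower bounds on the precision that efficient algorithms need for this problem.
The work on maximal partial algorithms in \cite{Neu21,Neu25,NT26} is concerned with computability, and Akshay et al.~\cite{ABGV24} perturb the initial values of an exactly known recurrence.
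The closest hardness results that we know of come from robust control.
Some concern a particular norm, such as the theorem of Poljak and Rohn \cite{PR93} on the entrywise distance to singularity, a quantity which the least singular value estimates within a factor $n$.
Others concern structured sets of perturbations \cite{VJ14}.
In Theorem \ref{Theorem: radius} all coefficients may be perturbed, and the gap is far larger than that between any two of the usual matrix norms.
The radius of an escaping instance is closely related to the distance to uncontrollability for cone-constrained controls, studied by Lewis, Henrion, and Seeger \cite{LHS06}.
For unconstrained controls, Gu \cite{Gu00} estimates that distance within a factor two in polynomial time.

Our lower bounds combine two known phenomena.
First, a Jordan block of size $L$ has approximate eigenvectors with residual $h^L$ at all points within distance $h$ of its eigenvalue (cf.~\cite{TE05}).
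Second, a single concave quadratic constraint makes linear programming NP-hard, as shown by Pardalos and Vavasis \cite{PV91}; see also Matsui \cite{Mat96}.
We use $w$ Jordan blocks of size about $n/w$ and let the unknown approximate eigenvalue supply the one multiplication that such a constraint requires.
This hides a search problem with $w$ unknowns at a scale of about $h^{n/w}$.
The upper bound in Theorem \ref{Theorem: trade-off} rests on a converse: at distance $h$ from the spectrum, at most about $w$ independent directions can have a residual this small.

Section \ref{Section: Preliminaries} specifies the model of computation and collects the results that we use.
Section \ref{Section: Encoding} constructs the hard instances.
From these we derive Theorem \ref{Theorem: radius} and the second items of Theorems \ref{Theorem: polynomial time} and \ref{Theorem: trade-off} in Section \ref{Section: Lower Bounds}.
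The algorithms for the first items of Theorems \ref{Theorem: trade-off} and \ref{Theorem: polynomial time} are given in Sections \ref{Section: Escaping} and \ref{Section: Trapped} respectively.
Section \ref{Section: Affine} contains the proof of Theorem \ref{Theorem: affine}.

\section{Preliminaries}
\label{Section: Preliminaries}

\subsection{The Model of Computation}

An algorithm is an oracle Turing machine that is given $n$ and $m$.
On a query $p \geq 0$, the oracle returns an instance within distance $2^{-p}$ of the input whose entries are integer multiples of $2^{-p-\lceil \log (n+1) \rceil}$.
Correctness, overhead, and running time refer to all such oracles.
The \emph{rounding oracle} rounds each entry to a nearest admissible value.
Its error is at most $2^{-p-1}$.

We use the following algorithms for rational data.
Linear programs can be solved in polynomial time \cite{Sch86}.
The complex roots of a polynomial can be approximated to within $2^{-j}$ in time polynomial in $j$ and the input length \cite{Nef94}.
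Given a list of univariate polynomials, one can in polynomial time order the real roots of its non-zero members and find the signs of all members at and between these roots \cite[Chapter 10]{BPR06}.
Finally, an existential sentence over the reals with $k$ variables and $s$ polynomials of degree at most $d \geq 2$ can be decided in time $(sd)^{O(k)}$ times a fixed polynomial in its length \cite[Theorem 1.1]{Ren92}.

\subsection{Approximate Eigenvectors}

We need two results from \cite{NT26}. The second is a consequence of a theorem of Bell and Gerhold \cite{BG07}.

\begin{theorem}[{\cite[Theorem 2(1)]{NT26}}]\label{Theorem: NT}
    An instance $(A,B)$ lies in the closure of the set of trapped instances if and only if there are $\lambda \geq 0$ and $v \neq 0$ with $Av = \lambda v$ and $Bv \vgeq 0$.
\end{theorem}

\begin{lemma}[{\cite[Corollary 8]{NT26}}]\label{Lemma: oscillation}
    Let $T$ be an endomorphism of a finite-dimensional real vector space that has no positive eigenvalue.
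    For every vector $x$ and every linear functional $\varphi$, we have $\varphi(T^t x) \leq 0$ for infinitely many $t$.
\end{lemma}

Given an instance $(A,B)$, we define the \emph{residual} of $(\lambda, v) \in \R \times \R^n$ by
\[
    r(\lambda, v) = \max\left\{\norm{Av - \lambda v}, -B_1 v, \dots, -B_m v\right\}.
\]
Let $r^*(A,B)$ be the minimum of $r(\lambda,v)$ over all $\lambda \geq 0$ and $\norm{v} = 1$.
Formulas of the following kind are familiar from the study of the distance to uncontrollability \cite{LHS06}.

\begin{lemma}\label{Lemma: residual}
    The distance from $(A,B)$ to the set of trapped instances is $r^*(A,B)$.
\end{lemma}
\begin{proof}
    If $A'v = \lambda v$ and $B'v \vgeq 0$ with $\norm{v} = 1$, then $r(\lambda, v)$ is at most the distance between $(A,B)$ and $(A',B')$.
    Conversely, let $\lambda \geq 0$ and $\norm{v} = 1$.
    Choose a row vector $\varphi$ with a single non-zero entry $\pm 1$ such that $\varphi v = 1$.
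    Put $A' = A - (Av - \lambda v)\varphi$ and $B'_j = B_j + r(\lambda,v)\varphi$ for all $j$.
    This instance is at distance $r(\lambda, v)$ from $(A,B)$ and satisfies $A'v = \lambda v$ and $B'v \vgeq 0$.
    Now apply Theorem \ref{Theorem: NT}.
\end{proof}

\section{Encoding Lemmas}
\label{Section: Encoding}

A \emph{constraint system} $\Phi$ consists of $k \geq 1$ variables with values in $\{1,\dots,q\}$, where $q \geq 2$ is a power of two, and a list of \emph{forbidden patterns}.
A pattern $(a_i)_{i \in S}$ assigns values to a set $S$ of at most three variables.
A \emph{solution} is an assignment to all variables that extends no forbidden pattern.
A 3-CNF formula is a constraint system with $q = 2$.

We first express $\Phi$ by linear inequalities and one quadratic inequality.
The idea of storing all choices in the digits of one number, and of checking them through its square, is that of \cite{PV91,Mat96}.
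We need a version that tolerates errors and uses only $O(k)$ real unknowns, however large $q$ is.

Put $M = 32q$, $\beta = M^{-2k}$, and $w = 3k+1$.
Name the coordinates of $\R^w$ as $x_0$ and $d_i, e_i, f_i$ for $1 \leq i \leq k$.
Define linear forms on $\R^w$ by $t_{k+1} = s_{k+1} = 0$ and
\[
    t_i = d_i + \frac{t_{i+1}}{M},
    \qquad
    s_i = e_i + \frac{2f_i}{M} + \frac{s_{i+1}}{M^2},
    \qquad
    D_{i,a} = e_i - 2a d_i + a^2 x_0.
\]
The intended values are $x_0 = 1$, $e_i = d_i^2$, and $f_i = d_i t_{i+1}$, for which $s_i = t_i^2$ and $D_{i,a} = (d_i - a)^2$.
Consider the following inequalities, for all $1 \leq i \leq k$, all $a \in \{1,\dots,q\}$, and all forbidden patterns $(a_i)_{i \in S}$:
\begin{gather}
    x_0 \leq d_i \leq q x_0, \qquad |e_i| \leq 2q^2 x_0, \qquad |f_i| \leq 2q^2 x_0, \label{eq: box}\\
    |d_i - a x_0| \leq D_{i,a}, \qquad |f_i - a t_{i+1}| \leq 2q D_{i,a}, \label{eq: digits}\\
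    x_0 \leq \sum_{i \in S} D_{i,a_i}. \label{eq: patterns}
\end{gather}
An inequality with an absolute value stands for two linear inequalities.

\begin{lemma}\label{Lemma: digits}\hfill
    \begin{enumerate}
        \item If $\Phi$ has a solution, then some $x \in \R^w$ with $x_0 = 1$ satisfies \eqref{eq: box}--\eqref{eq: patterns}, $s_1 = t_1^2$, and $1 \leq t_1 \leq 2q$.
        \item Let $x \in \R^w$ with $x_0 = 1$ satisfy each of the inequalities \eqref{eq: box}--\eqref{eq: patterns} up to an additive error $\beta$.
        Then $1 - \beta \leq t_1 \leq 2q$ and $s_1 \geq t_1^2 - 2\beta$.
        If moreover $s_1 \leq t_1^2 + \beta$, then $\Phi$ has a solution.
    \end{enumerate}
\end{lemma}
\begin{proof}
    For the first item, let $(d_1,\dots,d_k)$ be a solution and give the other coordinates their intended values.
    Then $0 \leq t_i \leq 2q$ for all $i$.
    The inequalities \eqref{eq: box} are clear, \eqref{eq: digits} holds because $|u| \leq u^2$ for integers $u$, and \eqref{eq: patterns} holds because a solution differs from each forbidden pattern in some position.

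    For the second item, \eqref{eq: box} gives $1 - \beta \leq d_i \leq q + \beta$, so that $1 - \beta \leq t_i \leq 2q$ for $i \leq k$.
    Let $a_i \in \{1,\dots,q\}$ be an integer nearest to $d_i$.
    Put $u_i = |d_i - a_i| \leq 1/2$ and $\Delta_i = D_{i,a_i} + \beta$.
    By \eqref{eq: digits} we have $\Delta_i \geq u_i \geq 0$, and further
    \begin{align*}
        e_i - d_i^2 &= D_{i,a_i} - u_i^2 \geq \Delta_i/2 - \beta,\\
        |f_i - d_i t_{i+1}| &\leq \left(2q D_{i,a_i} + \beta\right) + 2q u_i \leq 4q\Delta_i.
    \end{align*}
    Since $M = 32q$, it follows that
    \[
        s_i - t_i^2
        = e_i - d_i^2 + \frac{2(f_i - d_i t_{i+1})}{M} + \frac{s_{i+1} - t_{i+1}^2}{M^2}
        \geq \frac{\Delta_i}{4} - \beta + \frac{s_{i+1} - t_{i+1}^2}{M^2}.
    \]
    By induction,
    \[
        s_1 - t_1^2 \geq \frac{1}{4}\sum_{i = 1}^k M^{-2(i-1)}\Delta_i - 2\beta \geq -2\beta.
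    \]
    If $s_1 \leq t_1^2 + \beta$, then $\Delta_i \leq 12\beta M^{2k-2} = 12/M^2$ for all $i$.
    If $(a_1,\dots,a_k)$ extended a forbidden pattern, then \eqref{eq: patterns} would give $1 - \beta \leq 36/M^2$, which is false.
\end{proof}

Next, we replace the quadratic inequality by the dynamics of a loop.

\begin{proposition}\label{Proposition: hard instances}
    Let $\Phi$ be a constraint system with $F$ forbidden patterns.
    Let $n \geq 2w$ and $L = \lfloor n/w \rfloor$.
    Let $h = 2^{-H}$ be the largest power of two with $h \leq M^{-2k-3}/n$.
    In time polynomial in $n + q + F$ we can construct a rational instance $(A,B)$ of dimension $n$ with $m = F + O(kq)$ and $\norm{A},\norm{B} \leq 1/2$, such that $A$ has only one eigenvalue and:
    \begin{enumerate}
        \item We have $r(\lambda, v) > 0$ for all $\lambda \in \R$ and $\norm{v} = 1$.
        \item If $\Phi$ has no solution, then $r(\lambda, v) \geq h^3$ for all $\lambda \in \R$ and $\norm{v} = 1$.
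        \item If $\Phi$ has a solution, then $r^*(A,B) \leq h^{L/2}$.
    \end{enumerate}
    In particular, $(A,B)$ is a robust escaping instance, with $\rho \geq h^3$ if $\Phi$ has no solution and $\rho \leq h^{L/2}$ otherwise.
\end{proposition}
\begin{proof}
    For $v \in \R^n$, put $v_i = 0$ for $i > n$, and write $z = (v_1,\dots,v_w)$ and $z' = (v_{w+1},\dots,v_{2w})$.
    Define the matrix $A^\circ$ by
    \[
        (A^\circ v)_i = v_i + v_{i+w}.
    \]
    Its only eigenvalue is $1$.
    Take the inequalities \eqref{eq: box}--\eqref{eq: patterns} for $z$, together with
    \begin{equation}\label{eq: coupling}
        x_0(z') \leq h\, t_1(z),
        \qquad
        h\, s_1(z) \leq t_1(z').
    \end{equation}
    The matrix $B^\circ$ has one row for each of these linear inequalities, namely its right-hand side minus its left-hand side.
    The absolute values of the coefficients sum to at most $2$ for $t_i$ and $s_i$, and to at most $4q^2$ for $D_{i,a}$.
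    Hence $A = M^{-3}A^\circ$ and $B = M^{-3}B^\circ$ have norm at most $1/2$.
    Scaling $A^\circ$, $B^\circ$, and $\lambda$ by $M^{-3}$ scales the residual by the same factor, and $h \leq M^{-3}$.
    It hence suffices to prove the three claims for $(A^\circ, B^\circ)$, with $h^2$ in place of $h^3$.

    Assume that $\Phi$ has a solution, and take $x$ from Lemma \ref{Lemma: digits}(1).
    Put $\nu = h\, t_1(x)$, so that $0 < \nu \leq 2qh \leq h^{1/2}$.
    Let $v$ consist of the first $n$ entries of the sequence
    $
        (x, \nu x, \nu^2 x, \dots).
    $
    Then $\norm{v} = \norm{x}$, and $B^\circ v \vgeq 0$, with equality in \eqref{eq: coupling}.
    The vector $A^\circ v - (1 + \nu)v$ vanishes outside its last $w$ entries, and these are bounded in absolute value by $\nu^L\norm{x}$.
    This proves the third claim.

    Now assume that $\norm{v} = 1$ and $r(1 + \nu, v) \leq h^2$ for some $\nu \in \R$. Then
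    \begin{equation}\label{eq: chain}
        |v_{i+w} - \nu v_i| \leq h^2 \qquad \text{for } 1 \leq i \leq n.
    \end{equation}
    If $|\nu| > 1$, then $|v_i| \leq |v_{i+w}| + h^2$ for all $i$, so that $\norm{v} \leq nh^2 < 1$.
    Hence $|\nu| \leq 1$.
    It follows that $|v_{i+w}| \leq |v_i| + h^2$, and thus $\norm{z} \geq 1 - nh^2 \geq 1/2$.

    Let $\xi = x_0(z)$.
    Since $z$ satisfies \eqref{eq: box} up to an error $h^2$, we have $\xi \geq -h^2$ and $\norm{z} \leq 2q^2\max\{\xi, 0\} + 2h^2$.
    Therefore $\xi \geq 1/(8q^2) \geq M^{-2}$.
    Put $x = z/\xi$ and $\tau = M^2h^2 \leq \beta$.
    Then $x_0 = 1$, and $x$ satisfies \eqref{eq: box}--\eqref{eq: patterns} up to an error $\tau$, so that Lemma \ref{Lemma: digits}(2) applies.
    By \eqref{eq: chain} we have $\norm{z'/\xi - \nu x} \leq \tau$.
    The inequalities \eqref{eq: coupling} hold up to an error $h^2$. Dividing them by $\xi$, we obtain
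    \begin{equation}\label{eq: product}
        \nu \leq h\, t_1(x) + 2\tau,
        \qquad
        h\, s_1(x) \leq \nu\, t_1(x) + 3\tau.
    \end{equation}
    Since $0 \leq t_1(x) \leq 2q$, these combine to
    \[
        s_1(x) \leq t_1(x)^2 + (4q + 3)\tau/h \leq t_1(x)^2 + M^3 h \leq t_1(x)^2 + \beta.
    \]
    Hence $\Phi$ has a solution, which proves the second claim.

    Finally, if $r(1 + \nu, v) = 0$, then $1 + \nu$ is an eigenvalue, so that $\nu = 0$.
    Then \eqref{eq: product} gives $s_1(x) \leq 3M^2h \leq \beta$, whereas Lemma \ref{Lemma: digits}(2) gives $s_1(x) \geq (1-\beta)^2 - 2\beta > \beta$.
    This proves the first claim.
    The statement about $\rho$ follows from Lemma \ref{Lemma: residual}.
\end{proof}

\section{Lower Bounds for the Linear Problem}
\label{Section: Lower Bounds}

We begin with Theorem \ref{Theorem: radius}.
View a 3-CNF formula in $N$ variables as a constraint system with $k = N$ and $q = 2$.
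Apply Proposition \ref{Proposition: hard instances} with $n = wL$ and $L = (6w)^{\lceil 1/\zeta \rceil}$, and put $\delta = h^3$.
This takes polynomial time.
Since $n^{\zeta} \geq 6w$, we have $L/6 = n/(6w) \geq n^{1-\zeta}$.
An unsatisfiable formula hence yields $\rho \geq \delta$, and a satisfiable one yields $\rho \leq \delta^{L/6} \leq \delta^{n^{1-\zeta}}$.
This proves Theorem \ref{Theorem: radius}.

To pass to algorithms, we observe that a prover which halts has certified a lower bound on the radius, namely the accuracy of the data that it has read.

\begin{lemma}\label{Lemma: simulation}
    In the situation of Proposition \ref{Proposition: hard instances}, consider a termination prover that has overhead $c \geq 1$ in dimension $n$, where $L \geq 12c$.
    Let $T$ bound its running time on the robust escaping instances with the given $n$ and $m$ and with $\ell \leq 4H$.
    Run the prover on $(A,B)$ with the rounding oracle.
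    Then $\Phi$ has no solution if and only if the prover halts within $T$ steps and makes no query $p > LH/3$.
\end{lemma}
\begin{proof}
    If $\Phi$ has no solution, then $\rho \geq h^3$.
    Since $2n \leq 1/h$, we get $\ell \leq 4H$.
    The prover hence halts within $T$ steps, and its queries satisfy $p \leq 4cH \leq LH/3$.

    If $\Phi$ has a solution, then there is a trapped instance within distance $2h^{L/2} \leq 2^{-LH/3 - 1}$ of $(A,B)$.
    This instance is normalised.
    For $p \leq LH/3$, the answer of the rounding oracle for $(A,B)$ is within distance $2^{-p-1} + 2^{-LH/3-1} \leq 2^{-p}$ of it.
    A halting run with only such queries would therefore also be a halting run on a trapped instance, which is impossible.
\end{proof}

We can now prove Theorem \ref{Theorem: trade-off}(2).
Fix $n$, $c$, and a prover as in the statement.
We will choose $\alpha \leq 1/48$, so that we may assume $n \geq 48c$.
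Let $k = \lfloor n/(48c) \rfloor$.
Then $k \geq n/(96c)$ and $w \leq 4k \leq n/(12c)$, so that $L \geq 12c$.

Given a 3-CNF formula with $N$ variables and $O(N^3)$ clauses, divide the variables into $k$ groups of $\lceil N/k \rceil$, adding dummy variables if necessary.
This is a standard device for lower bounds under ETH (cf.~\cite{CHKX06}).
Treat each group as one variable with $q = 2^{\lceil N/k \rceil}$ values.
A clause involves at most three groups, and we forbid all assignments to these groups that falsify it.
The resulting constraint system has a solution if and only if the formula is satisfiable.
As $n$ is fixed, Proposition \ref{Proposition: hard instances} yields an instance with $m = O(N^3 2^{3N/k})$ and $H = O(N)$.

In Lemma \ref{Lemma: simulation} we can take $T = O((m + N)^a)$.
Including the construction of the instance and the simulation of the oracle, we thus decide satisfiability in time
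\[
    O\left((m + N)^{C(a+1)}\right) = 2^{3C(a+1)N/k} \cdot N^{O(1)},
\]
where $C$ is an absolute constant.
ETH implies $3C(a+1)/k \geq \gamma_0$, so that $a + 1 \geq \gamma_0 n/(288Cc)$.
The claim follows with $\alpha = \min\{1/48, \gamma_0/(288C)\}$.

It remains to prove Theorem \ref{Theorem: polynomial time}(2).
A maximal partial algorithm becomes a termination prover if we let it diverge instead of answering ``trapped'', so it suffices to treat provers.
Suppose that a polynomial-time prover has overhead $Cn^{1-\zeta}$, where we may assume that $C$ is a positive integer and $\zeta < 1$.
Encode a 3-CNF formula as in the proof of Theorem \ref{Theorem: radius}, but with $L = (12Cw)^{\lceil 1/\zeta \rceil}$.
Then $L = n/w \geq 12Cn^{1-\zeta}$, and $n$, $m$, and $H$ are polynomial in the size of the formula.
Lemma \ref{Lemma: simulation} decides satisfiability in polynomial time, so that $\mathrm{P} = \mathrm{NP}$.

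Finally, assume ETH, and let a prover have running time $O((n + m + \ell)^a)$ and integer overhead $c(n) \geq 1$.
Theorem \ref{Theorem: trade-off}(2) applies in each dimension and gives $c(n) \geq \alpha n/(a + 1)$.

\section{Recognising Robust Escaping Instances}
\label{Section: Escaping}

In this section we prove Theorem \ref{Theorem: trade-off}(1).
The following lemma confines the approximate null vectors of a matrix with a large determinant to one of a few small subspaces.
Its proof uses column pivoting as in \cite{BG65}.

\begin{lemma}\label{Lemma: pivoting}
    Let $Q \in \R^{n\times n}$ satisfy $\norm{Q} \leq C$ and $|\det Q| \geq \gamma^n$, where $C \geq 1$ and $\gamma > 0$.
    Let $1 \leq k \leq n$.
    Then there is a subspace $U$, spanned by $k$ columns of $Q^{-1}$, such that every $v \in \R^n$ is within distance $n(C/\gamma)^{n/k}\norm{Qv}$ of $U$.
\end{lemma}
\begin{proof}
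    Select the columns of $Q^{-1}$ one by one, each time taking a column whose Euclidean distance from the span of the previous ones is largest.
    These distances satisfy $g_1 \geq \dots \geq g_n$ and $g_1 \cdots g_n = |\det Q|^{-1} \leq \gamma^{-n}$.
    The row $Q_j$ has Euclidean norm at most $C$, takes the value $1$ on the $j^{\text{th}}$ column of $Q^{-1}$, and vanishes on the other columns.
    Hence $Cg_i \geq 1$ for all $i$, and
    \[
        g_k^k \leq (Cg_1)\cdots(Cg_n) \leq (C/\gamma)^n.
    \]
    Let $U$ be spanned by the first $k$ selected columns.
    Every column of $Q^{-1}$ is within distance $g_k$ of $U$, and $v = Q^{-1}(Qv)$ is a combination of the $n$ columns with coefficients bounded by $\norm{Qv}$.
\end{proof}

\begin{proposition}\label{Proposition: gap test}
    Let $(A,B)$ be a rational instance with $\norm{A}, \norm{B} \leq 2$, let $\delta \in (0,1/2]$ be rational, and let $1 \leq k \leq n$. Put
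    \[
        \varepsilon = \frac{1}{n}\left(\frac{\delta}{20}\right)^{\lceil n/k \rceil + 1}.
    \]
    There is a test that accepts if $r^*(A,B) \geq \delta$ and rejects if $r^*(A,B) \leq \varepsilon$.
    It halts on all such inputs, in time bounded by the input length to the power $O(k)$.
\end{proposition}
\begin{proof}
    The test looks for a pair $(\lambda, v)$ with $\lambda \geq 0$, $\norm{v} = 1$, and $r(\lambda, v) \leq 3\delta/4$ in two ways.
    \begin{enumerate}
        \item For each complex eigenvalue $\mu$ of $A$, it computes a rational $\lambda \geq 0$ within $\delta/4$ of $\max\{0, \operatorname{Re}\mu\}$.
        It decides whether a suitable $v$ exists by solving one linear program for each facet of the cube $[-1,1]^n$.
        \item For each set of $k$ coordinates, it decides whether there is a suitable pair with $v = \adj(A - \lambda I)y$, where $y \in \R^n$ is supported on these coordinates.
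        This is an existential sentence with $k+1$ variables and $O(n + m)$ polynomials of degree at most $n+1$.
    \end{enumerate}
    The test rejects if and only if one of the searches succeeds.
    There are at most $n^k$ sets of coordinates, so the running time is as claimed.
    If $r^*(A,B) \geq \delta$, then the test accepts.

    Assume that $r(\lambda, v) \leq \varepsilon$ with $\lambda \geq 0$ and $\norm{v} = 1$. Then $\lambda \leq 3$.
    If $\lambda$ is within $\delta/4$ of an eigenvalue, then one of the rational numbers $\lambda'$ from the first search is within $\delta/2$ of $\lambda$.
    Thus $r(\lambda', v) \leq \varepsilon + \delta/2$, and the first search succeeds.

    Otherwise, $Q = A - \lambda I$ satisfies $\norm{Q} \leq 5$ and $|\det Q| \geq (\delta/4)^n$.
    By Lemma \ref{Lemma: pivoting}, some linear combination $v'$ of $k$ columns of $\adj Q$ satisfies
    \[
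        \norm{v - v'} \leq n(20/\delta)^{n/k}\varepsilon \leq \delta/20.
    \]
    Hence $r(\lambda, v') \leq \varepsilon + \delta/4 \leq \delta/2$ and $\norm{v'} \geq 3/4$.
    The pair $(\lambda, v'/\norm{v'})$ shows that the second search succeeds.
\end{proof}

The prover for Theorem \ref{Theorem: trade-off}(1) replaces $k$ by $\min\{k,n\}$ and works in stages $j = 1,2,\dots$.
In stage $j$ it puts $\delta = 2^{-j}$, makes the query $p = \lceil \log(1/\varepsilon) \rceil$, and applies the test to the answer $(A',B')$.
It halts if the test accepts.
In that case $r^*(A',B') > \varepsilon$, so the input is escaping by Lemma \ref{Lemma: residual}.

Conversely, let the input be robust and escaping, and let $j = \lceil \log(2/\rho) \rceil \leq \ell + 1$.
In this stage, $r^*(A',B') \geq \rho - \varepsilon \geq \delta$, so the prover halts here at the latest.
All queries up to this stage satisfy $p = O((1 + n/k)\ell)$, and the total running time is $(n + m + \ell)^{O(k)}$.

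\section{Recognising Robust Trapped Instances}
\label{Section: Trapped}

We turn to Theorem \ref{Theorem: polynomial time}(1).
Neumann and Tembo characterise the robust trapped instances through positive eigenvalues of odd multiplicity \cite[Theorem 2(2)]{NT26}.
We need a quantitative form of their argument, in which intervals of approximate eigenvalues take the place of eigenvalues.

In this section $|\cdot|$ denotes the Euclidean norm of vectors and the spectral norm of matrices, and $\smin$ denotes the least singular value.
On $n \times n$ matrices, the norms $|\cdot|$ and $\norm{\cdot}$ differ by a factor of at most $\sqrt{n}$.
For $\theta > 0$, the set
\[
    \Sigma_\theta = \Set{\lambda \in \R}{\smin(A - \lambda I) \leq \theta}
\]
is a finite union of compact intervals.
A \emph{$\theta$-certificate} for $(A,B)$ is a connected component $J \subseteq (0,+\infty)$ of $\Sigma_\theta$ with the following properties:
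\begin{enumerate}
    \item[(a)] The number of eigenvalues of $A$ in $J$, counted with multiplicity, is odd.
    \item[(b)] We have $|Av - \lambda v|^2 + (B_j v)^2 > 2\theta^2$ for all $\lambda \in J$, all $|v| = 1$, and all $j$.
    \item[(c)] Some eigenvalue in $J$ has an eigenvector in $P(B)$.
\end{enumerate}

\begin{lemma}\label{Lemma: finding certificates}
    For rational $A$, $B$, and $\theta$, the existence of a $\theta$-certificate is decidable in polynomial time.
\end{lemma}
\begin{proof}
    Let $G(\lambda) = (A - \lambda I)^T(A - \lambda I)$.
    We have $\lambda \notin \Sigma_\theta$ if and only if $G(\lambda) - \theta^2 I$ is positive definite, and (b) says that all $G(\lambda) + B_j^TB_j - 2\theta^2 I$ are positive definite on $J$.
    These are sign conditions on leading principal minors.
    The endpoints of $J$ are not eigenvalues, so (a) says that $\det(A - \lambda I)$ has opposite signs at them.
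    Given (b), the eigenspaces for $\lambda \in J$ meet $\ker B_1$ trivially and are hence one-dimensional.
    Then (c) says that, at some root $\lambda \in J$ of the characteristic polynomial, some column of $B\adj(A - \lambda I)$ has only positive or only negative entries.
    Thus, all conditions can be read off the signs of polynomially many univariate polynomials at and between their real roots.
\end{proof}

\begin{lemma}\label{Lemma: certificates are sound}
    If $(A,B)$ has a $\theta$-certificate $J$, then every instance $(\widetilde{A},\widetilde{B})$ within distance $\theta/(2n)$ of $(A,B)$ is trapped.
\end{lemma}
\begin{proof}
    Let $X$ be the set of all $(\lambda, v)$ with $\lambda \in J$, $|v| = 1$, and $|Av - \lambda v| \leq \theta$, where we identify $v$ with $-v$.
    We claim that $X$ is connected.
    For $\lambda \in J$, let $u$ be a unit right singular vector for the least singular value of $A - \lambda I$. Then $(\lambda, u) \in X$.
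    Given $(\lambda, v) \in X$, choose the sign of $u$ such that $u \cdot v \geq 0$.
    The quadratic form $\psi(x) = |Ax - \lambda x|^2 - \theta^2|x|^2$ satisfies
    \[
        \psi(v + tu) = \psi(v) + (2t\, u\cdot v + t^2)\psi(u) \leq 0 \qquad \text{for } t \geq 0.
    \]
    Normalising $v + tu$ hence joins $v$ to $u$ within the fibre over $\lambda$.
    So the compact space $X$ maps onto $J$ with connected fibres, which proves the claim.

    By (b) we have $|B_jv| > \theta$ throughout $X$.
    By (c) and connectedness, every $(\lambda,v) \in X$ satisfies, after a choice of sign, $B_jv > \theta$ for all $j$.

    At both endpoints of $J$ we have $\smin(A - \lambda I) = \theta > |\widetilde{A} - A|$, so that $\det(\widetilde{A} - \lambda I)$ and $\det(A - \lambda I)$ have the same sign there.
    By (a), the matrix $\widetilde{A}$ has an eigenvalue $\lambda \in J$.
    A corresponding unit eigenvector $v$ satisfies $(\lambda, v) \in X$, so that we may assume $\widetilde{B}v \vgt 0$.
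    As $\lambda > 0$, the orbit of $v$ stays in $P(\widetilde{B})$.
\end{proof}

\begin{lemma}\label{Lemma: certificates exist}
    Let $\norm{A} \leq 2$ and $0 < \gamma \leq 1$.
    Put $\kappa = (\gamma/(5n))^n$ and $\theta = \kappa^2/(10n^2)$.
    If $(A,B)$ has no $\theta$-certificate, then there is an escaping instance within distance $7n^2\gamma$ of $(A,B)$.
\end{lemma}
\begin{proof}
    Put $K = 5n$. For $z \in \C$ with $|z| \leq 3$ we have $|A - zI| \leq K$.
    We first observe that
    \begin{equation}\label{eq: resolvent}
        \smin(A - zI) \geq \kappa \quad \text{if $z$ has distance at least $\gamma$ from the spectrum of $A$.}
    \end{equation}
    For $|z| \leq 3$ this follows from $|\det(A - zI)| \geq \gamma^n$, and for $|z| > 3$ it follows from $\norm{(A - zI)^{-1}} \leq 1$.

    A \emph{cluster} is a connected component of the union of the open discs of radius $2\gamma$ about the eigenvalues of $A$.
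    Clusters have diameter at most $4n\gamma$, and those that meet $\R$ are invariant under complex conjugation.
    By \eqref{eq: resolvent}, each component of $\Sigma_\theta$ lies in a cluster, and points of $\Sigma_\theta$ in different clusters are more than $\gamma$ apart.
    Call a cluster \emph{positive} if it meets $\R$ and lies in the open right half-plane.
    Let $C_1,\dots,C_s$ be the positive clusters that contain an odd number of eigenvalues.

    Each $C_i$ contains an odd number of real eigenvalues, and hence a component of $\Sigma_\theta$ with property (a).
    This component violates (b) or (c).
    In both cases we obtain $\lambda_i \in C_i \cap \Sigma_\theta \subseteq (0,3]$ and $|v_i| = 1$ such that $|Av_i - \lambda_iv_i| \leq 2\theta$, and such that $Bv_i$ has entries of both signs or an entry of absolute value at most $2\theta$.
    Call a vector \emph{mixed} if it is zero or has both a positive and a negative entry.
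    By changing the small entry if necessary, we find $g_i \in \R^m$ with $\norm{g_i} \leq 3\theta$ such that $Bv_i + g_i$ is mixed.

    We next turn all $v_i$ into exact eigenvectors.
    Let $V$ be the matrix with columns $v_1,\dots,v_s$.
    Let $y \in \R^s$ with $\norm{y} = |y_i| = 1$, and put $\pi(z) = \prod_{j \neq i}(z - \lambda_j)$.
    Replacing $A$ by $\lambda_l$ in one factor at a time shows that $|\pi(A)v_l - \pi(\lambda_l)v_l| \leq 2n\theta K^{s-1}$ for every $l$.
    Hence
    \[
        K^{s-1}|Vy| \geq |\pi(A)Vy| \geq \gamma^{s-1} - 2n^2\theta K^{s-1},
    \]
    so that $|Vy| \geq \kappa/2$.
    Thus $V$ has full column rank, and its pseudo-inverse satisfies $\norm{V^+x} \leq 2|x|/\kappa$ for all $x \in \R^n$.
    Let $R$ and $G$ be the matrices with columns $Av_i - \lambda_iv_i$ and $g_i$ respectively, and put
    \[
        A' = A - RV^+, \qquad \widetilde{B} = B + GV^+.
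    \]
    If $s = 0$, this means $A' = A$ and $\widetilde{B} = B$.
    Then $A'v_i = \lambda_iv_i$, and all $\widetilde{B}v_i$ are mixed.
    Moreover, $|A' - A|$ and all $|\widetilde{B}_j - B_j|$ are at most $6n\theta/\kappa < \kappa$.
    By \eqref{eq: resolvent}, no eigenvalue leaves its cluster along the line segment from $A$ to $A'$.

    It remains to remove all other positive eigenvalues.
    In an orthonormal basis that starts with a basis of the range of $V$, the matrix $A'$ takes the form
    $\left(\begin{smallmatrix} T_1 & * \\ 0 & T_2 \end{smallmatrix}\right)$,
    where $T_1$ has the eigenvalues $\lambda_1,\dots,\lambda_s$.
    Every positive cluster contains an even number of eigenvalues of $T_2$, and hence an even number of real ones.
    Pair these up within each cluster.
    Every unpaired positive eigenvalue of $T_2$ lies in a cluster that meets the closed left half-plane, so it is at most $4n\gamma$.
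    Choose the basis such that $T_2$ is in real Schur form, with paired eigenvalues adjacent.
    Replace the unpaired positive eigenvalues by $0$, and for each pair replace the diagonal block
    \[
        \begin{pmatrix} \mu & u \\ 0 & \mu' \end{pmatrix}
        \quad\text{by}\quad
        \begin{pmatrix} \mu & u' \\ u'' & \mu \end{pmatrix},
        \qquad\text{where } |u' - u| \leq \gamma,\; |u''| \leq \gamma,\; u'u'' < 0.
    \]
    The new blocks have no real eigenvalues.
    The change is block diagonal and has spectral norm at most $6n\gamma$.
    Let $\widetilde{A}$ be the resulting matrix.
    Its positive eigenvalues are $\lambda_1,\dots,\lambda_s$, they are simple, and their eigenvectors are $v_1,\dots,v_s$.
    The instance $(\widetilde{A},\widetilde{B})$ is within distance $7n^2\gamma$ of $(A,B)$.

    To see that it is escaping, write a given point as $x = \sum_i y_iv_i + x'$, where $x'$ lies in an invariant subspace on which $\widetilde{A}$ has no positive eigenvalue.
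    We claim that for some $j$ the sum $\sum_i y_i\lambda_i^t\widetilde{B}_jv_i$ is non-positive for all large $t$.
    This is clear if all vectors $y_i\widetilde{B}v_i$ vanish.
    Otherwise, take the non-zero one with the largest $\lambda_i$. It is mixed, and we let $j$ be the position of a negative entry.
    By Lemma \ref{Lemma: oscillation} we have $\widetilde{B}_j\widetilde{A}^tx' \leq 0$ for infinitely many $t$.
    Hence $\widetilde{B}_j\widetilde{A}^tx \leq 0$ for some $t$.
\end{proof}

The algorithm for Theorem \ref{Theorem: polynomial time}(1) again works in stages $j = 1,2,\dots$.
It first runs stage $j$ of the prover from Section \ref{Section: Escaping} with $k = 1$, and answers ``escaping'' if that prover halts.
It then puts $\gamma = 2^{-j}/(7n^2)$, defines $\theta$ as in Lemma \ref{Lemma: certificates exist}, and makes the query $p = \lceil \log(2n/\theta) \rceil$.
It answers ``trapped'' if the instance returned by the oracle has a $\theta$-certificate.
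This answer is correct by Lemma \ref{Lemma: certificates are sound}.

On a robust input, the algorithm halts by stage $j = \lceil \log(2/\rho) \rceil \leq \ell + 1$.
For escaping inputs we have seen this already.
For trapped inputs, the absence of a certificate would by Lemma \ref{Lemma: certificates exist} yield an escaping instance within distance $2^{-j} + 2^{-p} < \rho$ of the input.
All queries up to this stage satisfy $p = O(n(j + \log n)) = O(n\ell)$.
The running time is polynomial by Proposition \ref{Proposition: gap test} and Lemma \ref{Lemma: finding certificates}.

\section{The Affine Problem}
\label{Section: Affine}

Finally, we prove Theorem \ref{Theorem: affine}.
By \cite[Theorem 4(1)]{NT26}, an instance $(A,B,b,\eta)$ lies in the closure of the set of trapped instances if and only if there are $\lambda \geq 1$ and a non-zero $(v,z) \in \R^n \times [0,+\infty)$ with
\[
    (\lambda - 1)z = 0, \qquad Av + bz = \lambda v, \qquad Bv - \eta z \vgeq 0.
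\]
The first condition does not involve the instance, and says that $z = 0$ or $\lambda = 1$.
The proof of Lemma \ref{Lemma: residual}, applied to $(A \mid b)$ and $(B \mid -\eta)$, hence shows that the distance to the set of trapped instances is $\min\{r_1,r_2\}$, where
\begin{align*}
    r_1 &= \min_{\lambda \geq 1,\ \norm{v} = 1} r(\lambda, v),\\
    r_2 &= \min_{z \geq 0,\ \norm{(v,z)} = 1} \max\left\{\norm{Av + bz - v},\ \eta_1z - B_1v,\ \dots,\ \eta_mz - B_mv\right\}.
\end{align*}

For the upper bound, observe that on rational instances $r_2$ can be computed by $2n+1$ linear programs.
The test of Proposition \ref{Proposition: gap test} applies to $r_1$ if we require $\lambda \geq 1$ in both searches and replace $\max\{0,\operatorname{Re}\mu\}$ by $\max\{1,\operatorname{Re}\mu\}$.
The answers of the oracle now have norm at most $4$, so that $\norm{Q} \leq 9$, and the constant $20$ becomes $36$.
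We let the test also reject if $r_2 < \delta$.
The construction of the prover is unchanged.

For the lower bounds, take $(A,B)$ from Proposition \ref{Proposition: hard instances} and consider the affine instance
\[
    \left(A + 2I,\ B,\ 0,\ (1,\dots,1)^T\right).
\]
All instances within distance $1/2$ of it are normalised.
We have $\norm{(A + I)v} \geq \norm{v}/2$ and $z - B_1v \geq z - \norm{v}/2$.
Since $\norm{v} = 1$ or $z = 1$, this gives $r_2 \geq 1/2$.
The number $r_1$ is the least residual of the linear instance $(A,B)$ over $\lambda \geq -1$ and $\norm{v} = 1$.
By the three items of Proposition \ref{Proposition: hard instances}, the affine instance is robust and escaping, with $\rho \geq h^3$ if $\Phi$ has no solution and $\rho \leq h^{L/2}$ otherwise.
The arguments of Section \ref{Section: Lower Bounds} now apply without change.

\end{document}
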